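# Fast Mixing and Hard Optimization for Independent Sets in Graphs of Bipartite Treewidth Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bipartite treewidth of a graph is the largest treewidth of a bipartite induced subgraph. Dyer, Greenhill and Müller showed that the Glauber dynamics for the hard-core model mixes in quasi-polynomial time when this parameter is bounded, and Marin showed that their bound is tight. The standard classes of bounded bipartite treewidth, such as claw-free and even-hole-free graphs, also have polynomial or quasi-polynomial algorithms for Maximum Weight Independent Set.

We prove that this connection fails in general. Maximum Weight Independent Set is strongly NP-hard on graphs of bipartite treewidth two, and even on subcubic plane graphs whose claws are all centred on the outer face. The value two is best possible unless NP has quasi-polynomial algorithms. On the same graphs, we show that the Glauber dynamics mixes in polynomial time at every fixed fugacity. This mixing bound extends to all bounded-degree graphs that exclude a fixed planar subcubic graph as an induced subdivision.

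The hardness proof lets signals cross inside a planar minimum-cost flow problem, although planar matchings admit no crossover gadget.

## 1 Introduction

### 1.1 Glauber Dynamics

Let $G$ be an $n$-vertex graph with a fugacity $\lambda_v>0$ at each vertex, and let $\Lambda=\max_v\max(\lambda_v,1/\lambda_v)$. The *hard-core model* is the distribution $\pi(I)\propto\prod_{v\in I}\lambda_v$ on the independent sets of $G$. A step of the *Glauber dynamics* picks a uniformly random vertex and resamples its state from $\pi$, given all the other vertices. The *mixing time* $\tau$ is the number of steps needed, from the worst initial state, to come within total variation distance $1/4$ of $\pi$.

The union of two independent sets induces a bipartite graph. Dyer, Greenhill and Müller [7] therefore studied $\mathrm{bpw}(G)$ and $\mathrm{btw}(G)$, the largest pathwidth and treewidth of a bipartite induced subgraph of $G$. For polynomially bounded fugacities, they proved that $\tau$ is polynomial when $\mathrm{bpw}$ is bounded and quasi-polynomial when $\mathrm{btw}$ is bounded.

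Marin [14] showed that the second bound is tight. The same paper gives a mixing bound that is fixed-parameter tractable (FPT) in the pathwidth, and shows that on ball graphs the dynamics is as fast as the best exact algorithms. We continue this comparison between sampling and exact computation.

### 1.2 Exact Algorithms

Maximum Weight Independent Set (MWIS) is the large-fugacity limit of the hard-core model. Several of its best-known tractable cases have bounded bipartite treewidth.

- Claw-free graphs have $\mathrm{btw}\le2$. Here MWIS is polynomial, by an extension of matching theory [15].
- The graphs with $\mathrm{btw}\le1$ are exactly the even-hole-free graphs. Here MWIS is quasi-polynomial [4], and a polynomial algorithm for maximum independent set was announced recently [21].
- Graphs of bounded tree-independence number have bounded $\mathrm{btw}$ [14], and MWIS is solved by dynamic programming [6].
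- Graphs that exclude a subdivided claw and a biclique as induced subgraphs have bounded $\mathrm{btw}$ [13], and MWIS is polynomial on them [5].

An exchange between two solutions takes place on a bipartite induced subgraph, so one may hope for a common explanation.

> **Does bounded bipartite treewidth, which makes sampling easy, also make optimization easy?**

### 1.3 Contributions and Organization

Our main result is a negative answer. A *claw centre* is a vertex with three pairwise non-adjacent neighbours.

**Theorem 1.** *MWIS is NP-hard, with polynomially bounded positive integer weights, on subcubic plane graphs whose claw centres all lie on the outer face. These graphs have bipartite treewidth at most two. Under the Exponential Time Hypothesis (ETH), the problem cannot be solved on them in time $2^{o(n^{1/5})}$.*

By [4], the bound two cannot be lowered to one unless NP has quasi-polynomial algorithms. The theorem also shows that the algorithms for claw-free graphs and for outerplanar graphs cannot be combined.

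A related statement holds without weights. Let $K_4^{(1)}$ be $K_4$ with each edge subdivided once.

**Corollary 1.** *Maximum Independent Set is NP-hard on graphs with no induced subdivision of $K_4^{(1)}$.*

We know of no earlier hardness result for a class that excludes the induced subdivisions of a fixed planar subcubic graph.

On the sampling side, let $\mathrm{pw}_\triangle(G)$ and $\mathrm{tw}_\triangle(G)$ be the largest pathwidth and treewidth of a triangle-free induced subgraph of $G$.

**Theorem 2.** *If $G$ has maximum degree $\Delta\ge1$, then*
$$\tau=O\Big(n^3\,(2^{\Delta+3}\Lambda^3)^{\mathrm{pw}_\triangle(G)+2}\Big),\qquad\text{and hence}\qquad \tau=n^{O((\mathrm{tw}_\triangle(G)+1)(\Delta+\ln\Lambda))}.$$

The graphs of Theorem 1 have $\mathrm{tw}_\triangle\le2$. They therefore form a hereditary class with polynomial mixing for every fixed $\Lambda$, on which MWIS is NP-hard. The bound of [7] gives only $n^{O(\log n)}$ for this class.

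Theorem 2 also gives an analogue, for induced subdivisions, of Jerrum's dichotomy for excluded induced subgraphs [10].

**Corollary 2.** *Fix a graph $F$ and $\Delta\ge4$. On graphs of maximum degree at most $\Delta$ with no induced subdivision of $F$, the mixing time is polynomial at every fixed uniform fugacity if and only if $F$ is planar and subcubic.*

Finally, perfect matchings, which correspond to infinite fugacity in line graphs, can be approximately counted in polynomial time [11, 16]. No such result extends to bounded bipartite treewidth, even without weights.

**Theorem 3.** *Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\mathrm{poly}(n,\log\lambda)$ samples the hard-core model with uniform integer fugacity $\lambda$, within total variation distance $1/4$, on subcubic planar graphs with $\mathrm{tw}_\triangle\le5$.*

Away from the outer face, our hard instances are planar matching problems. The difficulty is that planar matchings have no crossover gadget [8]. Exact counting of matchings is known to be hard when crossings are confined to one face [20], but optimizing over matchings remains polynomial there.

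We instead carry each variable on many parallel strands. A clause passes through a variable at zero net cost, and each passage consumes only an additive amount of capacity and cost. Lemma 3 makes this precise. The later translations, from flows to matchings to independent sets, use standard gadgets.

Section 2 contains the tools. Section 3 proves Theorem 2 and Corollary 2. Section 4, which is independent of Section 3, proves the hardness results.

## 2 Preliminaries

### 2.1 Graphs and Parameters

We write $N[R]$ for the closed neighbourhood of a vertex set $R$. Clearly $\mathrm{btw}\le\mathrm{tw}_\triangle$.

We use two facts from [2]. First, an $n$-vertex graph of treewidth $t$ has pathwidth $O((t+1)\log n)$. Second, outerplanar graphs have treewidth at most $2$, and $2$-outerplanar graphs have treewidth at most $5$. A plane graph is *$2$-outerplanar* if deleting the vertices of its outer face leaves all remaining vertices on the outer face.

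**Lemma 1.** *Let $G$ be a plane graph, and let $E_0$ be a set of edges whose ends all lie on the outer face. Suppose that every claw centre of $G$ lies on the outer face of $G-E_0$. Then $\mathrm{tw}_\triangle(G)\le5$. If $E_0=\emptyset$, then $\mathrm{tw}_\triangle(G)\le2$.*

*Proof.* Let $Y$ be the set of vertices on the outer face of $G-E_0$, and let $F$ be a triangle-free induced subgraph of $G$. A vertex of degree at least three in $F$ is a claw centre of $G$. So the vertices of $F$ outside $Y$ have degree at most two.

Remove these vertices one at a time. When a removed vertex has two non-adjacent neighbours, join them by an edge drawn along the removed path. No degree increases. The resulting plane graph $F'$ has its vertices in $Y$, and $F'-E_0$ is drawn inside the drawing of $G-E_0$.

Thus $F'$ is outerplanar if $E_0=\emptyset$. In general it is $2$-outerplanar, because deleting its outer vertices deletes every edge of $E_0$. Finally, undoing a removal requires one new bag of size at most three, so $\mathrm{tw}(F)\le\max(2,\mathrm{tw}(F'))$. ∎

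### 2.2 Canonical Paths

Let $P$ be the transition matrix of the dynamics. For each pair $(A,B)$ of independent sets, let $\gamma_{A,B}$ be a random path of transitions from $A$ to $B$, of length at most $L$ and repeating no transition. The *congestion* is
$$\rho=\max_{(I,I')}\ \frac{L}{\pi(I)P(I,I')}\sum_{A,B}\pi(A)\pi(B)\Pr\big[\gamma_{A,B}\text{ uses }(I,I')\big].$$
Since $P$ is an average of orthogonal projections, its eigenvalues are non-negative. Sinclair's multicommodity flow bound [19] therefore gives
$$\tau\le\big\lceil\rho\ln(4/\pi_{\min})\big\rceil .\tag{1}$$

## 3 Parameterized Mixing Time

We use the canonical paths of [7, 14]. In [7], the path decomposition depends on the pair $(A,B)$, so recovering a bag $X$ costs a factor $n^{|X|}$. We avoid this cost by decomposing a random triangle-free superset of $A\cup B$, whose law is insensitive to the deletion of a bag. Random supersets are also used, for a different purpose, in the field dynamics of [3].

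Call a vertex set *triangle-free* if it induces a triangle-free graph. Let $\nu(S)$ be the number of triangle-free sets containing $S$.

**Lemma 2.** *If $S$ is triangle-free and $R\subseteq S$, then $\nu(S\setminus R)\le2^{(\Delta+1)|R|}\,\nu(S)$.*

*Proof.* Map a triangle-free set $W\supseteq S\setminus R$ to
$$W'=(W\setminus N[R])\cup(S\cap N[R]).$$
Then $W'\supseteq S$. A triangle of $W'$ that meets $R$ lies in $N[R]$, hence in $S$. A triangle that avoids $R$ lies in $W$. So $W'$ is triangle-free. Finally, $W$ is determined by $W'$ and $W\cap N[R]$. ∎

*Proof of Theorem 2.* Let $k=\mathrm{pw}_\triangle(G)$. For each triangle-free set $W$, fix a path decomposition $X_1,X_2,\dots$ of $G[W]$ with bags of size at most $k+1$.

Given $A$ and $B$, choose $W$ uniformly among the triangle-free supersets of $A\cup B$. The path $\gamma_{A,B}$ starts at $A$. At stage $t$ it deletes the vertices of $A$ whose first bag is $X_t$, and then inserts the vertices of $B$ whose last bag is $X_t$. When a vertex is inserted, its neighbours in $A$ have all been deleted. So every set on the path is independent. The path has length at most $2n$ and repeats no transition.

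Fix a transition $(I,I')$, and consider a triple $(A,B,W)$ whose path uses it. The transition and $W$ determine the stage $t$. Let $W^-$ and $W^+$ be the vertices that occur only before and only after $X_t$, respectively. Then
$$I\cap W^-=B\cap W^-,\qquad I\cap W^+=A\cap W^+.$$
No edge joins $W^-$ to $W^+$, so $J=(A\cap W^-)\cup(B\cap W^+)$ is independent. We note three facts.

1. Given $W$ and $J$, the pair $(A,B)$ is determined by $A\cap X_t$ and $B\cap X_t$. This leaves at most $4^{k+1}$ choices.
2. Comparing weights inside $X_t$ gives $\pi(A)\pi(B)\le\Lambda^{3(k+1)}\pi(I)\pi(J)$.
3. We have $(A\cup B)\setminus X_t\subseteq I\cup J\subseteq A\cup B\subseteq W$. By Lemma 2, $\nu(I\cup J)\le2^{(\Delta+1)(k+1)}\nu(A\cup B)$.

Summing over the triples that use the transition gives
$$\sum_{(A,B,W)}\frac{\pi(A)\pi(B)}{\nu(A\cup B)}\le(2^{\Delta+3}\Lambda^3)^{k+1}\,\pi(I)\sum_J\pi(J)\sum_{W\supseteq I\cup J}\frac1{\nu(I\cup J)}\le(2^{\Delta+3}\Lambda^3)^{k+1}\,\pi(I).$$
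Every allowed move has probability at least $1/(n(1+\Lambda))$. Hence
$$\rho\le2n^2(1+\Lambda)(2^{\Delta+3}\Lambda^3)^{k+1}.$$
Since $\pi_{\min}\ge(\Lambda(1+\Lambda))^{-n}$, the first bound follows from (1). The second follows from $\mathrm{pw}_\triangle=O((\mathrm{tw}_\triangle+1)\log n)$. ∎

*Proof of Corollary 2.* Korhonen [12] proved that, for all $\Delta$ and $r$, every graph of maximum degree at most $\Delta$ and sufficiently large treewidth has an induced subgraph that is a subdivision of the $r\times r$ wall, or the line graph of such a subdivision.

The second outcome contains triangles. If $F$ is planar and subcubic and $r$ is large, the first contains an induced subdivision of $F$. So $\mathrm{tw}_\triangle$ is bounded on the class, and Theorem 2 applies.

If $F$ has a vertex of degree at least four, the class contains all subcubic graphs. Some of these have exponential mixing time at a large fixed fugacity [10, Theorem 17]. If $F$ is not planar, the class contains the square grids, whose mixing time is $e^{\Omega(\sqrt n)}$ at a large fixed fugacity [1, 17]. ∎

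## 4 Lower Bounds for Optimization and Sampling

We reduce from Monotone 1-in-3-SAT [18]. An instance consists of three-element sets $C_1,\dots,C_m\subseteq\{1,\dots,p\}$, with $p\le3m$. An assignment $s\in\{\pm1\}^p$ is *satisfying* if
$$\sum_{j\in C_i}s_j=-1\qquad\text{for every }i.$$
The problem is NP-complete. The standard reduction from 3-SAT has linear size, so under the ETH there is no $2^{o(m)}$ algorithm [9].

### 4.1 A Planar Flow Problem

Let $r_i=m+1-i$. The *nodes* of our network are the triples $x=(i,j,k)$ with $1\le i\le m$, $1\le j\le p$ and $|k|\le r_i$. The nodes with a given $i$ form *row* $i$, ordered lexicographically by $(j,k)$. Those with given $i$ and $j$ form a *block*. A node is an *end* if $|k|=r_i$, and is *inner* otherwise.

```
  ↓   ↓   ↓   ↓   ↓     ↓   ↓   ↓   ↓   ↓
  o---•---•---•---o-----o---•---•---•---o     row 1
      |   |   |             |   |   |
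      o---•---o-------------o---•---o         row 2
```
*Figure 1. The blocks of two variables when $m=2$. Ends are drawn hollow.*

For $x=(i,j,k)$, define
$$h(x)=\begin{cases}r_i&x\text{ is inner},\\0&x\text{ is an end},\end{cases}\qquad\quad
\ell(x)=\begin{cases}4&x\text{ is inner},\\3&k=r_i\text{ and }j\in C_i,\\2&\text{otherwise.}\end{cases}$$
Write $x^\uparrow=(i-1,j,k)$ and $x^\downarrow=(i+1,j,k)$. Any quantity attached to a node that does not exist is taken to be zero. Define $c(x)=\ell(x)+c(x^\downarrow)$, so that $c(x)\le4m$.

There are two kinds of arcs.

- For consecutive nodes $x,y$ of a row, there is a *horizontal* arc $xy$ of capacity $4$ and cost $h(x)+h(y)$.
- Each node $x$ is entered by one *vertical* arc of capacity $c(x)$ and cost $0$. This arc comes from $x^\uparrow$, except in the first row, where it comes from outside and is called an *input arc*.

The network is plane, and the input arcs lie in the outer face, grouped by variable. The last node of row $i$ has *demand* $d(x)=-(-1)^{r_i}$. All other nodes have demand $0$.

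A *flow* gives each arc $e$ an integer $f(e)$, possibly negative, such that $|f(e)|$ is at most the capacity of $e$, and inflow minus outflow equals the demand at every node. Its *cost* is $\sum_e\mathrm{cost}(e)\,|f(e)|$. We write $f(x)$ for the flow on the vertical arc entering $x$.

Given an assignment $s$, put $\sigma(i,j,k)=(-1)^ks_j$. An *$s$-flow* is a flow with $f(x)=\sigma(x)c(x)$ for every $x$ in the first row. Finally, let
$$K=\sum_xh(x)\ell(x),$$
which does not depend on $s$.

**Lemma 3.** *Every $s$-flow has cost at least $K$. An $s$-flow of cost $K$ exists if and only if $s$ is satisfying.*

*Proof.* We first compute the signed sum of $\ell$ over block $(i,j)$. The block has an odd number of inner nodes, so
$$\sum_{x\in\text{block }(i,j)}\sigma(x)\ell(x)=(-1)^{r_i}s_j\big(2-4+4-\dots-4+2+\mathbf 1_{j\in C_i}\big)=(-1)^{r_i}s_j\mathbf 1_{j\in C_i}.\tag{2}$$

*The lower bound.* We use the potential $\varphi(x)=\sigma(x)h(x)$. Every horizontal arc $xy$ satisfies
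$$\varphi(x)-\varphi(y)=\sigma(x)\,\mathrm{cost}(xy).$$
Indeed, $\sigma(y)=-\sigma(x)$ inside a block, and both sides vanish between blocks. Hence any $s$-flow $f$ satisfies
$$\mathrm{cost}(f)\ge\sum_{xy\text{ horizontal}}\big(\varphi(x)-\varphi(y)\big)f(xy),\tag{3}$$
with equality if $\sigma(x)f(xy)\ge0$ on all horizontal arcs inside blocks.

The net horizontal outflow of $x$ is $f(x)-f(x^\downarrow)-d(x)$. Moreover $\varphi(x)d(x)=0$, since demands occur only at ends. So the right side of (3) equals
$$\sum_x\varphi(x)\big(f(x)-f(x^\downarrow)\big).$$

Let $\varepsilon(x)=c(x)-\sigma(x)f(x)$. This slack is non-negative, and it is zero in the first row. Since $\sigma$ is constant along columns,
$$\sigma(x)\big(f(x)-f(x^\downarrow)\big)=\ell(x)-\varepsilon(x)+\varepsilon(x^\downarrow).$$
Multiplying by $h(x)$ and summing, we find that the right side of (3) equals
$$K+\sum_{x\notin\text{row }1}\big(h(x^\uparrow)-h(x)\big)\,\varepsilon(x).\tag{4}$$
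If $x$ lies in row $i\ge2$, then $x^\uparrow$ is inner, so $h(x^\uparrow)=r_i+1>h(x)$. Therefore $\mathrm{cost}(f)\ge K$.

*The equality case.* If $\mathrm{cost}(f)=K$, then (4) forces $\varepsilon(x)=0$ for all $x$. The net vertical inflow of each node $x$ is then $\sigma(x)\ell(x)$. Summing the conservation law over row $i$ and using (2), we obtain
$$(-1)^{r_i}\sum_{j\in C_i}s_j=-(-1)^{r_i}.$$
So $s$ is satisfying.

*The converse.* Let $s$ be satisfying. Put $f(x)=\sigma(x)c(x)$ for all $x$. On the horizontal arc leaving $x$, put the sum of $\sigma(y)\ell(y)$ over the nodes $y$ of the row up to and including $x$. Conservation holds at the last node of each row by (2), and at the other nodes by construction.

By (2), the flow $b$ entering a block from the left is, up to sign, a partial sum of the values $s_j$ with $j\in C_i$. These values are $1,-1,-1$ in some order, so $|b|\le2$. Inside the block, the arc leaving $x$ carries $b+2\sigma(x)$. This value respects the capacity $4$, and its product with $\sigma(x)$ is non-negative. So (3) is an equality, and the cost is $K$ by (4). ∎

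### 4.2 From Flows to Matchings

We need a planar gadget for a counting constraint. We use a trapezoid of the hexagonal lattice, familiar from lozenge tilings.

**Lemma 4.** *For $1\le\delta\le D$, there is a subcubic bipartite plane graph $\Gamma(D,\delta)$ with $O(D^2)$ vertices and the following properties.*

1. *It has $\delta$ more white vertices than black vertices.*
2. *It has $D$ white vertices of degree at most two on its outer face, called ports.*
3. *For a set $S$ of ports, $\Gamma(D,\delta)-S$ has a perfect matching if and only if $|S|=\delta$.*

*Proof.* For $1\le t\le\delta$, let layer $t$ be the path
$$a^t_1\,b^t_1\,a^t_2\cdots b^t_{D-t}\,a^t_{D-t+1},$$
with the $a$'s white and the $b$'s black. For $t<\delta$, add all edges $b^t_la^{t+1}_l$. The ports are the white vertices of the first layer. The first two properties are clear, and they give the necessity of $|S|=\delta$.

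Suppose that $|S|=\delta$, and fix a port in $S$. Match each port outside $S$ to its neighbour in the direction of the fixed port. This leaves $\delta-1$ black vertices of the first layer uncovered. If $\delta=1$, we are done. Otherwise, match them into the second layer, and apply induction to the remaining layers, which form $\Gamma(D-1,\delta-1)$. ∎

Call a matching of a graph with designated *terminals* *full* if it covers every non-terminal vertex.

**Lemma 5.** *In polynomial time, one can construct a subcubic bipartite plane graph $H$ with $O(m^5)$ vertices and integer edge costs in $[0,2m]$, such that the following hold.*

1. *No two vertices of degree three are adjacent.*
2. *Each node $x$ of the first row has $2c(x)$ terminals. A terminal has degree one, and its neighbour has degree two. The terminals lie on the outer face, in the order of the row.*
3. *Call a full matching an $s$-matching if the terminals it covers are exactly those of the nodes with $\sigma(x)=1$. For every $s$, the minimum cost of an $s$-matching equals the minimum cost of an $s$-flow, where the minimum of an empty set is $\infty$.*

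*Proof.* Replace each arc $e$, of capacity $u$, by $2u$ parallel undirected *strands*. Of these, $u$ strands cost $\mathrm{cost}(e)$ when oriented along $e$, and the other $u$ cost $\mathrm{cost}(e)$ when oriented against $e$. The opposite orientation of each strand is free.

Given an orientation, let $f(e)$ be half the difference between the numbers of strands oriented along and against $e$. Suppose that $u_1$ strands of the first kind and $u_2$ of the second have their paid orientation. Then $f(e)=u_1-u_2$, and the strands cost $\mathrm{cost}(e)(u_1+u_2)$. This is at least $\mathrm{cost}(e)|f(e)|$, and every integer in $[-u,u]$ is attained with equality.

Let $D(x)$ be the number of strands at $x$. Conservation at $x$ says that exactly
$$\delta(x)=D(x)/2+d(x)$$
strands point to $x$. We have $1\le\delta(x)\le D(x)=O(m)$.

Now replace each node $x$ by $\Gamma(D(x),\delta(x))$. Replace each strand by a black vertex joined to one port at each of its end nodes. Use each port once, in the cyclic order of the strands, so that the graph remains plane. The vertices of the input strands are the terminals. The edge from a strand vertex to a port of $x$ receives the cost of orienting that strand towards $x$. All other edges have cost zero.

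A full matching orients each strand towards the node into which its vertex is matched. An uncovered terminal corresponds to an input strand pointing outwards. By Lemma 4, the orientations obtained in this way are exactly those that satisfy conservation. This proves property 3.

Finally, subdivide every edge twice, and put its cost on one of the two outer edges of the resulting path. This preserves full matchings, their costs and the terminals they cover. It also ensures properties 1 and 2. There are $O(m^3)$ nodes, each replaced by $O(m^2)$ vertices. ∎

### 4.3 From Matchings to Independent Sets

*Proof of Theorem 1.* Start from the line graph of $H$. It is planar because $H$ is planar and subcubic, and it is subcubic by property 1 of Lemma 5. The vertices representing terminal edges have degree one, and they lie on the outer face in the order of the terminals.

For a variable $j$, let $t_1,\dots,t_q$ be the terminals of the nodes $(1,j,k)$, from left to right. Add a *selector path* $z_1\cdots z_{2q}$ in the outer face, above these terminals. If $t_l$ belongs to $(1,j,k)$, join the vertex representing the edge at $t_l$ to $z_{2l-1}$ when $k$ is odd, and to $z_{2l}$ when $k$ is even.

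Let $G$ be the resulting graph. It is plane and subcubic, and all selector vertices lie on its outer face. The neighbourhood of any other vertex is covered by two cliques, so that vertex is not a claw centre. By Lemma 1,
$$\mathrm{btw}(G)\le\mathrm{tw}_\triangle(G)\le2.$$

Let $\mathcal Q$ be the following family of cliques of $G$:

- each edge of a selector path;
- for each vertex $y$ of $H$, the set of edges of $H$ at $y$, together with the attached selector vertex if $y$ is a terminal.

Call an independent set *exact* if it meets every clique of $\mathcal Q$.

On each selector path, an exact set consists either of all odd-indexed vertices or of all even-indexed vertices. Read these two cases as $s_j=1$ and $s_j=-1$. The selector vertex attached to a terminal of a node $x$ is then chosen exactly when $\sigma(x)=-1$. Hence exact sets correspond bijectively to pairs consisting of an assignment $s$ and an $s$-matching.

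Give each vertex of the line graph the cost of its edge, and give selector vertices cost zero. By Lemmas 3 and 5, an exact set of cost at most $K$ exists if and only if the instance is satisfiable.

Let $M=K+2m+1$, and let $\kappa(v)\ge1$ be the number of cliques of $\mathcal Q$ containing $v$. Define
$$w(v)=M\kappa(v)-\mathrm{cost}(v).$$
These weights are positive integers of size $O(m^4)$. An independent set $I$ meets each clique at most once, so
$$w(I)=M\cdot\big|\{Q\in\mathcal Q:Q\cap I\ne\emptyset\}\big|-\mathrm{cost}(I).$$
Since $M>K$, we have $w(I)\ge M|\mathcal Q|-K$ exactly when $I$ is exact and has cost at most $K$. This proves NP-hardness. The ETH bound follows from $|V(G)|=O(m^5)$. ∎

*Proof of Corollary 1.* Replace each vertex $v$ of $G$ by $w(v)$ pairwise non-adjacent copies, and join all copies of adjacent vertices. The independence number of the new graph is the maximum weight of an independent set of $G$.

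A subdivision of $K_4^{(1)}$ has minimum degree two and no $4$-cycle, so no two of its vertices have the same neighbourhood. An induced copy of it would therefore use at most one copy of each vertex, and would give an induced copy in $G$. Such a copy is triangle-free and has treewidth three, which contradicts $\mathrm{tw}_\triangle(G)\le2$. ∎

### 4.4 Uniform Fugacity

Without weights, we enforce the constraints by cardinality and encode the costs by multiplicities.

*Proof of Theorem 3.* List each clause twice, in consecutive rows, and construct $H$ and $G$ as above. Consecutive values of $r_i$ have opposite parity, so the demands sum to zero. By (2), we also have
$$\sum_k(-1)^kc(1,j,k)=\sum_{i:\,j\in C_i}(-1)^{r_i}=0\qquad\text{for every }j.$$
Let $\theta$ be the number of terminals. For every assignment, exactly $\theta/2$ of them belong to nodes with $\sigma=-1$.

The sum $\sum_x\delta(x)$ equals the number of non-input strands plus $\theta/2$. Hence $H$ has exactly $\theta/2$ more black vertices than white vertices.

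*Construction.* Let $L=|V(G)|+2$. Consider a strand whose paid orientation costs $\gamma>0$, and take the edge of $H$ at its vertex that corresponds to its free orientation. Replace this edge by a path of length $4L\gamma+1$. Double the edges in positions $3,7,\dots,4L\gamma-1$ of the path.

Doing this for every such strand gives a bipartite multigraph $H'$, with the same excess $\theta/2$ of black vertices. Build $G'$ from the line graph of $H'$ as before, and close each selector path into an even cycle by an edge drawn above it.

Each doubled edge gives two adjacent twins on a path of the line graph. So $G'$ is still planar and subcubic, and only selector vertices can be claw centres. Lemma 1, with $E_0$ the set of closing edges, gives $\mathrm{tw}_\triangle(G')\le5$.

Define exact sets of $G'$ as before, and let $T$ be the sum of the values $\gamma$ over all strands. An exact set of $G$ of cost $g$ extends to exactly $2^{L(T-g)}$ exact sets of $G'$, and every exact set of $G'$ arises in this way.

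*Maximum independent sets.* Partition $V(G')$ into cliques: take the edges at each white vertex of $H'$, and a perfect matching of each selector path. Let $\alpha_0$ be the number of these cliques. Then $\alpha(G')\le\alpha_0$, and exact sets have size $\alpha_0$.

Conversely, consider an independent set of size $\alpha_0$. It contains a colour class of each selector cycle, and so it blocks exactly $\theta/2$ terminals. It also contains a matching of $H'$ that covers all white vertices. The black excess is $\theta/2$, so this matching covers every black vertex that is not blocked. The set is therefore exact.

*Sampling.* Suppose that the instance is satisfiable. The maximum independent sets of $G'$ are then its exact sets. At least $2^{L(T-K)}$ of them extend a set of cost $K$. The number extending a set of larger cost is at most
$$2^{|V(G)|}\cdot2^{L(T-K-1)}=\tfrac14\,2^{L(T-K)}.$$
By Lemmas 3 and 5, at least $4/5$ of the maximum independent sets encode a satisfying assignment.

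Take $\lambda=2^{|V(G')|+2}$. The maximum independent sets then have total probability at least $4/5$. A sampler with error $1/4$ therefore produces a satisfying assignment with probability at least $16/25-1/4>1/3$. The assignment can be verified, and both $|V(G')|$ and $\log\lambda$ are polynomial in $m$. A polynomial-time sampler would thus imply $\mathrm{NP}=\mathrm{RP}$. ∎

## 5 Conclusion

On subcubic plane graphs with all claw centres on the outer face, the Glauber dynamics mixes in polynomial time at every fixed fugacity, while MWIS is strongly NP-hard. So bipartite treewidth controls sampling at moderate fugacity but not optimization, and the two separate already at width two.

Three questions remain open.

- Is unweighted Maximum Independent Set polynomial on graphs of bounded bipartite treewidth? Lemma 3 uses potentials of unbounded range, and the copies introduced for Corollary 1 create large bicliques.
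- Is MWIS polynomial on graphs of bounded bipartite pathwidth? For our instances, we only have the bound $\mathrm{bpw}=O(\log n)$.
- Let $F$ be a triangle-free subcubic plane graph whose vertices of degree three all lie on one face. Is MWIS polynomial on bounded-degree graphs with no induced subdivision of $F$? For every other triangle-free $F$, Theorem 1 shows that it is NP-hard.
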